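\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ttop}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\op}{\textup{op}}
\newcommand{\quant}{\operatorname{quantile}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Elementary Proofs of Bootstrap Validity for Graph Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsifying a graph by edge sampling introduces an error that the user cannot observe. Wang and Lopes (2025) estimated this error with the bootstrap and proved two coverage theorems, one for cut values and one for the Frobenius error of the Laplacian. We give short, self-contained proofs of both. The proof for cut values involves no Gaussian distribution, and it works under a weaker growth condition. The proof for the Frobenius error covers all three levels of sampling with one elementary limit theorem, and it avoids computing the variance of the bootstrap variance estimate.
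\end{abstract}

\section{INTRODUCTION}

A computation on a dense graph can often be run more cheaply on a reweighted random sample of its edges \citep{BK,SS}. To trust the result, one needs to know how far the sampled graph is from the original. \citet{WL} showed that this can be learned from the sample alone. They designed two bootstrap algorithms, and proved that each attains its nominal coverage as the graph grows.

Their proofs are demanding. The theorem on cuts uses a high-dimensional central limit theorem and a Gaussian comparison inequality \citep{CCKK22}, Gaussian anti-concentration \citep{Nazarov}, and a concentration inequality for U-statistics \citep{Arcones}. The theorem on the Frobenius norm uses an invariance principle for U-statistics \citep{Huang} and fourteen lemmas, many of them moment calculations.

This paper proves both theorems without those tools. There are three simplifications.
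\textbf{(1)} For cuts, we compare the maximal error $M$ directly with its bootstrap version through the function $t\mapsto\E\max(M,t)$. The anti-concentration of $M$ follows from convexity after drawing one extra edge.
\textbf{(2)} For the Frobenius norm, everything depends on a single second-moment matrix. It is linear in the edge weights, so its stability under resampling is just the variance bound for an average. Consistency of the variance estimate then follows from the limit law by truncation.
\textbf{(3)} Studentization and the inner bootstrap loop are both treated as small perturbations of an ordinary bootstrap, using one lemma on quantiles.

\head{Preliminaries.} Fix a graph on $\{1,\dots,n\}$ with edge set $E$ and nonnegative weights $w(e)$ of total $w(E)>0$. For $e=\{i,j\}$, put $\Delta_e=(u_i-u_j)(u_i-u_j)\ttop$, where the $u_i$ are standard basis vectors. The Laplacian is $L=\sum_e w(e)\Delta_e$. Under \emph{edge-weight sampling}, edges $e_1,\dots,e_N$ are drawn independently with probabilities $w(e)/w(E)$, and $L$ is approximated by
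\[
\hat L=\frac1N\sum_{i=1}^N Q_i,\qquad Q_i=w(E)\Delta_{e_i}.
\]
A cut $x\in\{0,1\}^n$ has value $C(x)=x\ttop Lx$, which is estimated by $\hat C(x)=x\ttop\hat Lx$.

\head{Related work and novelty.} The algorithms and coverage theorems belong to \citet{WL}, whose proofs are the only earlier ones we know. We keep two of their ideas: a resample is an edge-weight sample from the sparsified graph, and the largest degree controls the top eigenvalue of the covariance of $Q_1$.

For maxima, the combination of Lindeberg replacement and log-sum-exp smoothing is due to \citet{Chatterjee}. The stability of the smoothing weights under small shifts is a device of \citet{CCK13}. \citet{DZ} compare a sum directly with its bootstrap version, but obtain anti-concentration through an auxiliary sum with a Gaussian component. Direct anti-concentration bounds for bounded sums are more recent: see \citet[Lemma 3.1]{HC}, who build on \citet{AP} and \citet[Appendix C]{CCKK26}. Up to constants, our Lemma~\ref{lem:anti} is a special case of that bound, and we include a short proof for identically distributed summands. These papers and that of \citet{LM} go on to obtain sharp or nearly sharp Gaussian approximations, by much longer arguments. For the coverage problem, the anti-concentration bound lets us skip Gaussian approximation altogether.

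For squared norms, the normal limit in Lemma~\ref{lem:clt} is of a classical type \citep{Hall}; related invariance and resampling results appear in \citet{XZW} and \citet{Pouzo}. We prove it by the method of \citet{Stein} and \citet{Tikhomirov}. Pairing weak convergence with convergence of second moments is familiar in bootstrap theory from \citet{BF}. Our contribution is the reduction of the two theorems to these elementary arguments, each of which is given in full.

\head{Notation and terminology.} We write $\quant(a_1,\dots,a_B;\gamma)$ for the $\lceil\gamma B\rceil$th smallest entry of a list, counting repetitions. The standard deviation of such a list uses the divisor $B$. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\op}$.

\section{METHODS}

We recall the two algorithms of \citet{WL}. A \emph{resample} of a list of $N$ matrices consists of $N$ independent uniform draws from it. This is equivalent to the multinomial reweighting in their implementation.

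\subsection{Error functionals}

The first algorithm seeks an upper bound for an error $\psi(\hat L,L)$ at confidence level $1-\alpha$.

\head{Algorithm 1.} For $b=1,\dots,B$, carry out the following steps independently.
\begin{itemize}
\item Resample $Q_1,\dots,Q_N$, call the average $\hat L_b^*$, and set $\varepsilon_b^*=\psi(\hat L_b^*,\hat L)$.
\item Draw $B$ independent resamples of this resample, with averages $\hat L^{**}_{b1},\dots,\hat L^{**}_{bB}$. Let $\hat\mu_b^*$ and $\hat\sigma_b^*$ be the mean and standard deviation of the $B$ numbers $\psi(\hat L^{**}_{bb'},\hat L_b^*)$.
\item Set $\zeta_b^*=(\varepsilon_b^*-\hat\mu_b^*)/\hat\sigma_b^*$, or $\zeta_b^*=0$ when the denominator vanishes.
\end{itemize}
With $\hat\mu$ and $\hat\sigma$ the mean and standard deviation of $\varepsilon_1^*,\dots,\varepsilon_B^*$, return
\[
\hat q_{1-\alpha}=\quant(\hat\mu+\hat\sigma\zeta_1^*,\dots,\hat\mu+\hat\sigma\zeta_B^*;1-\alpha).
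\]

\subsection{Simultaneous confidence intervals}

The second algorithm takes a nonempty family of cuts $\cC\subset\{0,1\}^n$.

\head{Algorithm 2.} Put $\hat\sigma^2(x)=\frac1N\sum_i(x\ttop Q_ix-\hat C(x))^2$. From $B$ independent resamples of $Q_1,\dots,Q_N$, with averages $\hat L_b^*$, compute
\[
\xi_b^*=\max_{x\in\cC}\frac{|x\ttop\hat L_b^*x-\hat C(x)|}{\hat\sigma(x)},\qquad
\hat q_{1-\alpha}=\quant(\xi_1^*,\dots,\xi_B^*;1-\alpha),
\]
where $0/0=0$. Return the intervals $\hat{\mathcal I}_{1-\alpha}(x)=[\hat C(x)\pm\hat\sigma(x)\hat q_{1-\alpha}]$ for $x\in\cC$.

\section{THEORETICAL RESULTS}

\noindent\textbf{Setting for theoretical results.} The graph, the numbers $N$ and $B$, and the family $\cC$ may all depend on $n$. Limits are taken as $n\to\infty$ with $\alpha\in(0,1)$ fixed, and edge-weight sampling is used throughout.

\head{Simultaneous CIs for cut values.} Define
\[
\eta=\min_{x\in\cC}\ \frac{C(x)}{w(E)}\Big(1-\frac{C(x)}{w(E)}\Big).
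\]

\begin{theorem}\label{thm:cut}
If $B\to\infty$ and $\log(2|\cC|+1)^7=o(N\eta)$, then the output of Algorithm~2 satisfies
\[
\P\big(C(x)\in\hat{\mathcal I}_{1-\alpha}(x)\text{ for all }x\in\cC\big)\to1-\alpha .
\]
\end{theorem}

\noindent\textbf{Remarks.} Theorem~1 of \citet{WL} has the same conclusion under the conditions $N,B\to\infty$ and $\log(N|\cC|)^5=o(\sqrt N\eta)$. Squaring their condition shows that it implies ours, since $\eta\le1$ and $1\le\log(2|\cC|+1)\le\log(N|\cC|)$ for $N\ge3$. With a bounded number of cuts, ours reads $N\eta\to\infty$. We have not tried to optimize the exponent $7$.

\head{Error estimates for the Frobenius norm.} Let $\mathsf d=(L_{11},\dots,L_{nn})$ be the vector of degrees. The next statement is Theorem~2 of \citet{WL}.

\begin{theorem}\label{thm:frob}
If $B\to\infty$, $n/N\to0$ and $\|\mathsf d\|_\infty/\|\mathsf d\|_2\to0$, then the output of Algorithm~1 for $\psi(\hat L,L)=\|\hat L-L\|_F^2$ satisfies
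\[
\P\big(\|\hat L-L\|_F^2\le\hat q_{1-\alpha}\big)\to1-\alpha .
\]
\end{theorem}

\noindent\textbf{Remarks.} In both theorems, $B$ may diverge arbitrarily slowly. Apart from elementary inequalities, the proofs quote only L\'evy's continuity theorem and P\'olya's theorem. (The latter says that distribution functions converging to a continuous distribution function do so uniformly.)

\section{CONCLUSION}

Both guarantees hold because resampling nearly preserves the second moments of a sampled edge. For cuts, these moments need to be preserved entrywise, and for the Frobenius error they need to be preserved in Frobenius norm. Once this is checked, a short argument leads to coverage in each case.

\appendix
\section*{Supplementary material}

After the conventions in Appendix~\ref{app:not}, Theorem~\ref{thm:cut} is proved in Appendix~\ref{app:cut} and Theorem~\ref{thm:frob} in Appendix~\ref{app:frob}. Both proofs check the three conditions of the quantile lemma in Appendix~\ref{app:back}, which also contains a standard maximal inequality.

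\section{Notation and conventions in proofs}\label{app:not}

Multiplying the weights by a positive constant changes neither coverage event, so we take $w(E)=1$. Then $w$ is a probability distribution on $E$, and $Q_i=\Delta_{e_i}$. Conditioning on $Q$ means conditioning on $Q_1,\dots,Q_N$. The arrows $\xrightarrow{\P}$ and $\xrightarrow{\mathcal L}$ denote convergence in probability and in law.

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

Write $\cC=\{x_1,\dots,x_p\}$, $\ell=\log(2p+1)$ and $a=(N\eta)^{-1/2}$. Each $x_j\ttop Q_ix_j$ is a Bernoulli variable with mean $C(x_j)$. Hence the i.i.d.\ vectors $Y_i\in\R^p$ with coordinates
\[
Y_{ij}=\frac{x_j\ttop Q_ix_j-C(x_j)}{\sqrt{NC(x_j)(1-C(x_j))}}
\]
satisfy
\begin{equation}\label{eq:Y}
\E Y_{ij}=0,\qquad \E Y_{ij}^2=1/N,\qquad |Y_{ij}|\le a .
\end{equation}
Let $S=\sum_iY_i$ and $M=\|S\|_\infty$. A resample gives uniform draws $Y_1^*,\dots,Y_N^*$ from the list of vectors $Y_i-S/N$. These are centered given $Q$, and $|Y^*_{ij}|\le a$ because $\hat C(x_j)\in[0,1]$. Let $S^*=\sum_iY_i^*$ and $M^*=\|S^*\|_\infty$, and put
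\[
R=N\cov(Y_1),\qquad \hat R=N\cov(Y_1^*|Q)=\sum_iY_iY_i\ttop-\frac{SS\ttop}{N},\qquad \delta=\|\hat R-R\|_\infty .
\]
The studentized maxima are $T=\max_j|S_j|/\hat R_{jj}^{1/2}\in[0,\infty]$ and $T^*=\max_j|S_j^*|/\hat R_{jj}^{1/2}$. For the $b$th resample we have $T_b^*=\sqrt N\xi_b^*$, and the intervals cover all cut values exactly when $T\le\quant(T_1^*,\dots,T_B^*;1-\alpha)$.

We check the conditions of Lemma~\ref{lem:quant} with
\[
h=r/\sqrt\ell,\qquad\text{where }\ r=\big(\ell^7/(N\eta)\big)^{1/12}\to0 .
\]
Take $n$ so large that $r\le1/2$, and note that $a=r^6\ell^{-7/2}\le h$. Lemma~\ref{lem:max} applies to the $Y_i$ with $(c,v,\lambda)=(a,1,\sqrt\ell)$, and to the matrices $Y_iY_i\ttop-R/N$ with $(c,v,\lambda)=(2a^2,a^2,\sqrt\ell/a)$. Since $\|SS\ttop/N\|_\infty=M^2/N\le aM$, it gives
\[
\E M\le2\sqrt\ell,\qquad \E\delta\le3a\sqrt\ell+a\E M\le5r^6/\ell^3 .
\]
In particular, the event $\mathcal E=\{\delta\le r^4/\ell^2\}$ has probability at least $1-5r^2$.

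\emph{Condition} (i). Lemma~\ref{lem:anti} below shows that
\begin{equation}\label{eq:anti}
\sup_t\P(|M-t|\le h)\le2(2h+2a)\E M\le16r .
\end{equation}

\emph{Condition} (ii). Let $F(t)=\P(M\le t)$ and $F^*(t)=\P(M^*\le t|Q)$. On $\mathcal E$, apply Lemma~\ref{lem:swap} below to the conditional law of $Y_1^*$, with $\beta=\ell^{3/2}/r^2\le1/a$. Each of $\ell/\beta$, $\beta\delta$ and $\beta^2a$ is at most $rh$, so
\[
\sup_t\big|\E\max(M,t)-\E(\max(M^*,t)|Q)\big|\le10rh .
\]
Now $\E\max(M,t+h)-\E\max(M,t)=\int_t^{t+h}F$, and likewise for $M^*$. By monotonicity and \eqref{eq:anti},
\[
F^*(t)\le\frac1h\int_t^{t+h}F^*\le\frac1h\int_t^{t+h}F+20r\le F(t)+36r .
\]
Integrating over $[t-h,t]$ gives the matching lower bound. Thus $\sup_t|F^*(t)-F(t)|\le36r$ on $\mathcal E$.

\emph{Condition} (iii). Since $R_{jj}=1$ and $|s^{-1/2}-1|\le|s-1|$ for $s\ge1/2$, on $\mathcal E$ we have $|T-M|\le\delta M$ and $|T^*-M^*|\le\delta M^*$. There, these differences can exceed $h$ only if $M$ or $M^*$, respectively, exceeds $\ell^{3/2}/r^3$. For $M$ this has probability at most $2r^3$, by Markov's inequality. For $M^*$ the probability tends to zero by (ii). \qed

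\begin{lemma}\label{lem:anti}
Let $Y_1,\dots,Y_N$ be i.i.d.\ vectors satisfying \eqref{eq:Y}, with sum $S$, and let $M=\|S\|_\infty$. For every bounded interval $I$ of length $|I|$,
\[
\P(M\in I)\le2(|I|+2a)\,\E M .
\]
\end{lemma}

\begin{proof}
Obtain $\Psi$ by integrating the indicator of $I+[-a,a]$ twice from $-\infty$. Then $\Psi$ is convex, $0\le\Psi'\le|I|+2a$, and
\[
\Psi(m+y)\ge\Psi(m)+\Psi'(m)y+\tfrac12y^2\,1\{m\in I\}\qquad\text{for }|y|\le a .
\]
Draw one more independent copy $Y_{N+1}$, and let $S^+=S+Y_{N+1}$. Choose a signed basis vector $u=u(S)$ with $\langle u,S\rangle=M$. Then $\|S^+\|_\infty\ge M+\langle u,Y_{N+1}\rangle$. Given $S$, the last term has mean $0$ and variance $1/N$, and so
\[
\E\Psi(\|S^+\|_\infty)\ge\E\Psi(M)+\frac{\P(M\in I)}{2N}.
\]
On the other hand, $S^+$ is the average of the $N+1$ vectors $(1+\frac1N)(S^+-Y_i)$, and each of them has the law of $(1+\frac1N)S$. As $\Psi(\|\cdot\|_\infty)$ is convex,
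\[
\E\Psi(\|S^+\|_\infty)\le\E\Psi\Big(M+\frac MN\Big)\le\E\Psi(M)+\frac{(|I|+2a)\E M}{N}.
\]
Comparing the two bounds proves the claim.
\end{proof}

\begin{lemma}\label{lem:swap}
In the setting of Lemma~\ref{lem:anti}, let $\tilde Y_1,\dots,\tilde Y_N\in\R^p$ be i.i.d.\ and centered, with $\|\tilde Y_1\|_\infty\le a$ and $N\|\cov(\tilde Y_1)-\cov(Y_1)\|_\infty\le\delta\le1$. Put $\tilde M=\|\sum_i\tilde Y_i\|_\infty$. For $0<\beta\le1/a$ and $t\in\R$,
\[
\big|\E\max(M,t)-\E\max(\tilde M,t)\big|\le\ell/\beta+\beta\delta+8\beta^2a .
\]
\end{lemma}

\begin{proof}
With $u$ running over the $2p$ signed basis vectors, define
\[
f(y)=\frac1\beta\log\Big(e^{\beta t}+\sum_ue^{\beta\langle u,y\rangle}\Big),
\qquad\text{so that}\qquad 0\le f(y)-\max(\|y\|_\infty,t)\le\frac\ell\beta .
\]
Let $\pi_y$ be the probability distribution proportional to the $2p+1$ terms inside the logarithm, the term $e^{\beta t}$ being assigned to $u=0$. The Hessian of $f$ at $y$ is $\beta$ times the covariance matrix of $\pi_y$, so its absolute entries sum to at most $2\beta$.

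The third derivative of $s\mapsto f(y+sz)$ is $\beta^2$ times the third central moment of $\langle u,z\rangle$ under $\pi_{y+sz}$. Suppose $\|z\|_\infty\le a$ and $0\le s\le1$. Then $\langle u,z\rangle$ is within $2a$ of its mean, and $\pi_{y+sz}\le e^{2\beta a}\pi_y\le e^2\pi_y$. Hence this derivative has absolute value at most
\[
2e^2\beta^2a\sum_u\pi_y(u)\langle u,z\rangle^2 .
\]
For fixed $y$, the sum has expectation at most $1/N$ when $z=Y_1$, and at most $2/N$ when $z=\tilde Y_1$. Both vectors are centered, so Taylor's formula gives
\[
\big|\E f(y+Y_1)-\E f(y+\tilde Y_1)\big|\le(\beta\delta+e^2\beta^2a)/N\qquad\text{for all }y .
\]
Take the two samples independent, and replace $Y_i$ by $\tilde Y_i$ one index at a time, with $y$ the sum of the other terms. Adding the $N$ errors and the smoothing error $\ell/\beta$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:frob}}\label{app:frob}

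View $n\times n$ matrices as vectors in $\R^{n^2}$, and write $X\otimes X$ for the outer product of such a vector with itself. For a probability distribution $v$ on $E$, define
\[
L(v)=\sum_ev(e)\Delta_e,\qquad A(v)=\sum_ev(e)\,\Delta_e\otimes\Delta_e ,
\]
and set $\kappa=\|A(w)\|_F$. Note that $\|\Delta_e\|_F=2$ and $\tr A(v)=4$. Since $\langle\Delta_e,\Delta_{e'}\rangle\in\{0,1,4\}$,
\begin{equation}\label{eq:LA}
\|L(v)\|_F^2=\sum_{e,e'}v(e)v(e')\langle\Delta_e,\Delta_{e'}\rangle\le\sum_{e,e'}v(e)v(e')\langle\Delta_e,\Delta_{e'}\rangle^2=\|A(v)\|_F^2 .
\end{equation}
The degrees sum to $2$, so this gives $\kappa\ge\|\mathsf d\|_2\ge2/\sqrt n$. Also, for any matrix $X$, the Cauchy--Schwarz inequality gives
\[
\langle X,A(w)X\rangle=\sum_{\{i,j\}\in E}w(\{i,j\})(X_{ii}+X_{jj}-X_{ij}-X_{ji})^2\le4\|\mathsf d\|_\infty\|X\|_F^2 .
\]
The hypotheses of the theorem therefore imply
\begin{equation}\label{eq:kappa}
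N\kappa^2\to\infty,\qquad \|A(w)\|_{\op}=o(\kappa),\qquad \kappa\to0,
\end{equation}
where the third statement follows from the second and $\kappa^2\le\|A(w)\|_{\op}\tr A(w)$.

\emph{Resampling nearly preserves $A$.} Let $\hat w$ be the empirical distribution of the sampled edges, and let $w^*$ be that of the first outer resample. Put $\tau=(N\kappa^2)^{-1/4}\to0$ and
\[
\mathcal V=\{v:\|A(v)-A(w)\|_F\le\tau\kappa\}.
\]
The matrix $A(\hat w)$ is an average of $N$ independent matrices with mean $A(w)$ and Frobenius norm $4$. Thus $\E\|A(\hat w)-A(w)\|_F\le4/\sqrt N=4\tau^2\kappa$. Conditioning on $Q$ gives the same bound for $A(w^*)-A(\hat w)$. By Markov's inequality,
\begin{equation}\label{eq:stay}
\P(\hat w\in\mathcal V,\ w^*\in\mathcal V)\ge1-8\tau\to1 .
\end{equation}

\emph{All members of $\mathcal V$ give the same limit.} Let $\hat v$ be the empirical distribution of $N$ independent draws from $v$, and define
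\[
Z(v)=g\big(\|L(\hat v)-L(v)\|_F^2\big),\qquad g(s)=\frac{Ns-4}{\sqrt2\,\kappa}.
\]
Choose any deterministic $v=v_n\in\mathcal V$. For $e$ drawn from $v$, the centered vector $\Delta_e-L(v)$ has norm at most $4$ and covariance $\Sigma=A(v)-L(v)\otimes L(v)$. By \eqref{eq:LA} and \eqref{eq:kappa}, $\|L(v)\|_F^2\le(1+\tau)^2\kappa^2=o(\kappa)$. Consequently,
\[
\|\Sigma-A(w)\|_F=o(\kappa),\qquad \tr\Sigma=4+o(\kappa).
\]
In view of \eqref{eq:kappa}, Lemma~\ref{lem:clt} below applies, and its statistic differs from $Z(v)$ by a deterministic $o(1)$. So $Z(v)$ tends in law to $N(0,1)$, with mean tending to $0$ and second moment tending to $1$. By Lemma~\ref{lem:lln} below, the mean $m(v)$ and standard deviation $s(v)$ of $B$ independent copies of $Z(v)$ tend in probability to $0$ and $1$.

Since the sequence $v_n$ was arbitrary, these limits are uniform over $\mathcal V$. That is, with $\Phi$ the standard normal distribution function, and using P\'olya's theorem, we have for every $c>0$
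\begin{equation}\label{eq:unif}
\sup_{v\in\mathcal V}\sup_t|\P(Z(v)\le t)-\Phi(t)|\to0,\qquad
\sup_{v\in\mathcal V}\P\big(|m(v)|+|s(v)-1|>c\big)\to0 .
\end{equation}

\emph{Coverage.} The map $g$ is affine and increasing. Replacing $\psi$ by $g\circ\psi$ in Algorithm~1 leaves each $\zeta_b^*$ unchanged and turns the output into $g(\hat q_{1-\alpha})$, so it preserves the coverage event. Make this replacement. The true error is now $Z(w)$. Given $Q$, the $\varepsilon_b^*$ are independent copies of $Z(v)$ at $v=\hat w$. Given $w^*$, the values in the first inner loop are independent copies of $Z(v)$ at $v=w^*$.

By \eqref{eq:stay} and \eqref{eq:unif}, both $(\hat\mu,\hat\sigma)$ and $(\hat\mu_1^*,\hat\sigma_1^*)$ tend in probability to $(0,1)$, while $\varepsilon_1^*$ is bounded in probability. Hence
\[
\hat\mu+\hat\sigma\zeta_1^*-\varepsilon_1^*\xrightarrow{\P}0 .
\]
Apply Lemma~\ref{lem:quant} with $M=T=Z(w)$, $M_b^*=\varepsilon_b^*$ and $T_b^*=\hat\mu+\hat\sigma\zeta_b^*$. The pairs $(M_b^*,T_b^*)$ have a common law by symmetry. Condition (iii) holds if $h\to0$ slowly enough, and conditions (i) and (ii) follow from \eqref{eq:stay} and \eqref{eq:unif}. \qed

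\subsection{Asymptotic normality of the squared norm}

\begin{lemma}\label{lem:clt}
For each $n$, let $Y_1,\dots,Y_N$ be i.i.d.\ centered vectors in a Euclidean space, with $\|Y_1\|_2\le4$ and covariance $\Sigma$. Suppose that $N\to\infty$, $N\kappa^2\to\infty$, $\|\Sigma\|_F/\kappa\to1$ and $\|\Sigma\|_{\op}/\kappa\to0$. Then
\[
Z=\frac{\|\sum_iY_i\|_2^2-N\tr\Sigma}{\sqrt2\,N\kappa}
\]
satisfies $\E Z=0$, $\E Z^2\to1$ and $Z\xrightarrow{\mathcal L}N(0,1)$.
\end{lemma}

\begin{proof}
For a symmetric matrix $H$, the variables $\langle Y_i,HY_j\rangle$ with $i\le j$ are pairwise uncorrelated. Those with $i<j$ have mean zero and variance $\tr(H\Sigma H\Sigma)$. Taking $H$ to be the identity shows that $\E Z=0$ and that
\[
U=\frac{\sqrt2}{N\kappa}\sum_{i<j}\langle Y_i,Y_j\rangle
\qquad\text{satisfies}\qquad \E U^2\to1,\quad \E(Z-U)^2\le\frac{128}{N\kappa^2}\to0 .
\]
It remains to find the limit law of $U$.

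Let $S=\sum_{i<N}Y_i$, and let $D=\sqrt2\langle S,Y_N\rangle/(N\kappa)$ be the part of $U$ that involves $Y_N$. Given $\mathcal F=\sigma(Y_1,\dots,Y_{N-1})$, the variable $U-D$ is fixed and $D$ has mean zero. Put
\[
V=\frac N2\E(D^2|\mathcal F)=\frac{\langle S,\Sigma S\rangle}{N\kappa^2}.
\]
Then $\E V=(N-1)\|\Sigma\|_F^2/(N\kappa^2)\to1$, and taking $H=\Sigma$ above gives
\[
\var(V)\le\frac{\|\Sigma\|_{\op}^2\,(256N+2N^2\|\Sigma\|_F^2)}{N^2\kappa^4}\to0 .
\]
Given $Y_N$, the variable $\langle S,Y_N\rangle$ is a sum of i.i.d.\ centered terms, so
\[
\E\langle S,Y_N\rangle^4\le3N^2\E\langle Y_1,Y_N\rangle^4\le768N^2\|\Sigma\|_F^2 .
\]
Thus $N\E D^4=O(1/(N\kappa^2))\to0$. Since $N\E D^2\to2$, Cauchy--Schwarz gives $N\E|D|^3\to0$.

Now let $\phi(t)=\E e^{\mathrm itU}$. Symmetry and the expansion $e^{\mathrm itD}=1+\mathrm itD+O(t^2D^2)$ yield
\[
\phi'(t)=\mathrm i\,\E\big(Ue^{\mathrm itU}\big)=\frac{\mathrm iN}2\E\big(De^{\mathrm itU}\big)
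=-t\,\E\big(Ve^{\mathrm it(U-D)}\big)+O\big(t^2N\E|D|^3\big).
\]
As $V\to1$ and $D\to0$ in $L^1$, the right side is $-t\phi(t)+o(1)$, uniformly for bounded $t$. Integrating the derivative of $e^{t^2/2}\phi(t)$ from $0$ gives $\phi(t)\to e^{-t^2/2}$, and L\'evy's continuity theorem concludes the proof.
\end{proof}

\subsection{Consistency of the mean and variance estimates}

\begin{lemma}\label{lem:lln}
Suppose that $Z$, depending on $n$, satisfies $Z\xrightarrow{\mathcal L}N(0,1)$, $\E Z\to0$ and $\E Z^2\to1$. If $B\to\infty$ and $Z_1,\dots,Z_B$ are independent copies of $Z$, then $\frac1B\sum_bZ_b\xrightarrow{\P}0$ and $\frac1B\sum_bZ_b^2\xrightarrow{\P}1$.
\end{lemma}

\begin{proof}
The first limit follows from Chebyshev's inequality. For the second, fix $K>0$ and split $Z_b^2$ into $\min(Z_b^2,K)$ and a nonnegative remainder. This gives
\[
\E\Big|\frac1B\sum_bZ_b^2-\E Z^2\Big|\le\frac K{\sqrt B}+2\big(\E Z^2-\E\min(Z^2,K)\big)\to2\big(1-\E\min(G^2,K)\big),
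\]
where $G$ is standard normal. Let $K\to\infty$.
\end{proof}

\section{Background results}\label{app:back}

\begin{lemma}\label{lem:quant}
Let $B\to\infty$. For each $n$, let $M$ and $T$ be random variables, where $T=\infty$ is allowed. Let $(M_b^*,T_b^*)$, $1\le b\le B$, be identically distributed pairs such that the $M_b^*$ are i.i.d.\ given $Q$. Suppose that, for some deterministic $h=h_n>0$,
\begin{itemize}
\item[\textup{(i)}] $\sup_t\P(|M-t|\le h)\to0$,
\item[\textup{(ii)}] $\sup_t|\P(M_1^*\le t|Q)-\P(M\le t)|\xrightarrow{\P}0$,
\item[\textup{(iii)}] $\P(|T-M|>h)+\P(|T_1^*-M_1^*|>h)\to0$.
\end{itemize}
Then $\hat q=\quant(T_1^*,\dots,T_B^*;1-\alpha)$ satisfies $\P(T\le\hat q)\to1-\alpha$.
\end{lemma}

\begin{proof}
For $\gamma\in(0,1)$, let $t_\gamma$ be the $\gamma$-quantile of $M$. By (i), $\P(M\le t_\gamma\pm h)\to\gamma$ for both signs. By (ii) and the conditional Chebyshev inequality, the fraction of indices $b$ with $M_b^*\le t_\gamma\pm h$ tends to $\gamma$ in probability. By (iii) and Markov's inequality, the fraction with $|T_b^*-M_b^*|>h$ tends to $0$ in probability. Using (iii) for $T$ as well, we obtain
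\[
\frac1B\sum_b1\{T_b^*\le t_\gamma\}\xrightarrow{\P}\gamma,\qquad \P(T\le t_\gamma)\to\gamma .
\]
If $\gamma<1-\alpha<\gamma'$, the first limit gives $\P(t_\gamma<\hat q\le t_{\gamma'})\to1$. The second then places every limit point of $\P(T\le\hat q)$ in $[\gamma,\gamma']$. Let $\gamma$ and $\gamma'$ tend to $1-\alpha$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $X_1,\dots,X_N\in\R^m$ be independent and centered, with $\|X_i\|_\infty\le c$ and $\sum_i\E X_{ij}^2\le v$ for all $j$. For $0<\lambda\le1/c$,
\[
\E\Big\|\sum_iX_i\Big\|_\infty\le\frac{\log(2m)}\lambda+\lambda v .
\]
\end{lemma}

\begin{proof}
Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\E\exp(\pm\lambda\sum_iX_{ij})\le e^{\lambda^2v}$. Summing over $j$ and both signs gives $\E\exp(\lambda\|\sum_iX_i\|_\infty)\le2me^{\lambda^2v}$. Now apply Jensen's inequality.
\end{proof}

\end{document}
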